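# Multiple-Source Regression with Tempered Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple-source regression, predictors with squared loss $\epsilon$ on their own domains admit a distribution-weighted combination with loss arbitrarily close to $\epsilon$ on every mixture of the domains. We determine what remains of this guarantee when the densities in the combination are raised to a power $r$ and the mixture weights are then chosen optimally. If at most $d$ sources overlap at any input, the optimal factor multiplying $\epsilon$ is $\Theta(1+(1-1/r)\log d)$ for $r>1$, $\Theta(d^{1/r-1})$ for $1/2\le r\le 1$, and infinite for $r<1/2$. The implied constants are absolute. With $p$ sources, a bounded factor is possible exactly when $|r-1|=O(1/\log p)$. For every fixed $r\ne1$, we construct problems with arbitrarily accurate predictors on which all choices of the weights have constant worst-case loss. For $r>1$, we also give an algorithm that attains the optimal order in $d$ with $O(p)$ weight updates.

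## 1 Introduction

A learner often holds one trained model for each of several domains and must serve a population that mixes these domains in unknown proportions. A common solution weights each model, at each input, by the likelihood of that input under the model's domain. Mansour et al. (2008) proved that suitable prior weights make this *distribution-weighted combination* as accurate on every mixture as the models are on their own domains. Hoffman et al. (2017, 2018) extended the result to stochastic labels and gave an optimization method for the squared loss. Their guarantee does not degrade with the number $p$ of sources.

In applications, the likelihood scores are rarely on the right scale. They may come from a domain classifier (Cortes et al., 2021), and classifier logits are commonly corrected by a temperature (Guo et al., 2017). They may also be flattened on purpose: Zemer et al. (2026) smooth theirs with temperature 5. The simplest model of a scale error replaces each density $\mathcal D_k$ by a multiple of $\mathcal D_k^r$. The scores are *sharpened* if $r>1$ and *flattened* if $r<1$. We ask whether the guarantee extends to such scores, given that the learner can retune the $p$ prior weights to compensate.

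Two earlier results bear on this question. Mansour et al. (2009, Theorem 8) studied these rules with equal weights, under the name *$r$-norm combinations*. Their bound for mixture targets and $r\ge1$ is $p\epsilon$. Hoffman et al. (2017, Section 3.3) allow estimated distributions, at a cost that depends on Rényi divergences between the estimates and the true distributions. For fixed $r\neq1$ these divergences are unbounded: for product distributions, they can grow linearly with the dimension. More recent work designs other combination rules for unknown mixtures (Dann et al., 2025; Cortes et al., 2026; Zemer et al., 2026), or compares soft and hard routing through the mass near the routing boundaries (Rastegar, 2026). We know of no earlier lower bound for tempered combinations with optimal weights, and of no distribution-free upper bound below $p\epsilon$ for $r\neq1$.

Our first main contribution is a lower bound for every $r\ne1$. It holds even if the weights are chosen with full knowledge of the distributions and the labels. The main case is $r>1$, where we arrange the sources in a tree. A small loss on the children of a node forces their total weight to be at least twice that of the node. The leaves then outweigh the root so heavily that the root suffers a large loss.

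Our second main contribution is a matching upper bound. For flattened scores, the fixed-point argument of earlier work is tight. For sharpened scores it gives the factor $d^{1-1/r}$, and we reduce this to $O(1+(1-1/r)\log d)$ by a different, algorithmic argument. Thus, in the worst case, overconfident scores cost a logarithmic factor, while underconfident scores cost at least a polynomial one.

## 2 Problem set-up

We use the stochastic scenario of Hoffman et al. (2017), with a finite input space $\mathcal X$ and real labels. The sources $\mathcal D_1,\dots,\mathcal D_p$ share one conditional distribution of $y$ given $x$. We write $\mathcal D_k(x)$ for the input marginals and discard inputs that have probability zero under all sources. The loss of a predictor $h$ is
$$\mathcal L(\mathcal D,h)=\mathbb E_{(x,y)\sim\mathcal D}\big[(h(x)-y)^2\big].$$
A *problem* consists of the sources and predictors $h_1,\dots,h_p$. It is *$\epsilon$-accurate* if $\mathcal L(\mathcal D_k,h_k)\le\epsilon$ for all $k$. Its *overlap* is $\max_x|\{k:\mathcal D_k(x)>0\}|$, which is at most $p$.

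For $r>0$, $z\in(0,\infty)^p$ and $\eta\ge0$, the *tempered combination* is
$$h^\eta_{z,r}(x)=\sum_{k=1}^p\frac{(z_k\mathcal D_k(x))^r+\eta\,\mathcal U(x)/p}{\sum_{j=1}^p(z_j\mathcal D_j(x))^r+\eta\,\mathcal U(x)}\,h_k(x),$$
where $\mathcal U$ is uniform on $\mathcal X$. After a change of parameters, this is the rule of Hoffman et al. (2017) applied to estimates proportional to $\mathcal D_k^r$. Our lower bounds hold for all $\eta\geq 0$. Our upper bounds use $\eta=0$, in which case we write $h_{z,r}$.

The loss is linear in the distribution, so its maximum over the mixtures $\mathcal D_\lambda=\sum_k\lambda_k\mathcal D_k$ is attained at a source. The best possible factor is therefore
$$C_r(d)=\sup\ \inf_{z,\eta}\ \max_{k\in[p]}\ \frac{\mathcal L(\mathcal D_k,h^\eta_{z,r})}{\epsilon},$$
where the supremum is over $\epsilon>0$ and all $\epsilon$-accurate problems with overlap at most $d$. We define $\overline C_r(p)$ in the same way over problems with at most $p$ sources. A single source shows that both are at least 1, and clearly $\overline C_r(p)\le C_r(p)$.

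Throughout, we use the notation
$$\theta=\Big|1-\frac1r\Big|,\qquad q_k(x)=z_k\mathcal D_k(x),\qquad a_k(x)=\frac{q_k(x)^r}{\sum_jq_j(x)^r},$$
$$e_k(x)=\mathbb E\big[(h_k(x)-y)^2\mid x\big]^{1/2},\qquad E_z(x)=\sum_ka_k(x)e_k(x).$$
The accuracy assumption and Minkowski's inequality give
$$\sum_x\mathcal D_k(x)e_k(x)^2\le\epsilon,\qquad \mathcal L(\mathcal D_k,h_{z,r})\le\sum_x\mathcal D_k(x)E_z(x)^2. \tag{1}$$

## 3 Theoretical analysis

Our main result determines $C_r(d)$ up to absolute constants.

**Theorem 1.** *Let $d\ge2$.*

1. *If $r>1$, then $\frac1{227}(1+\theta\log_2d)\le C_r(d)\le88(1+\theta\log_2d)$.*
2. *If $1/2\le r\le1$, then $\frac18d^\theta\le C_r(d)\le d^\theta$.*
3. *If $0<r<1/2$, then $C_r(d)=\infty$.*

We first treat flattened distributions (Section 3.1). We then give the lower bound for sharpened distributions (Section 3.2) and derive bounds in terms of the number of sources (Section 3.3). The upper bound in part 1 is proved in Section 4.

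All our examples are *binary*: the label is always 0 and the predictors take values in $\{0,1\}$. We call $h_k$ *wrong* at $x$ if $h_k(x)=1$, and *correct* otherwise. The following lemma lets us handle all values of $\eta$ at once.

**Lemma 2.** *In a binary problem, suppose that at least half of the predictors are wrong at $x$ and that, for some $A\in(0,1]$,*
$$\sum_{k\text{ wrong}}q_k(x)^r\ge A\sum_{k\text{ correct}}q_k(x)^r.$$
*Then $h^\eta_{z,r}(x)^2\ge A^2/4$ for all $\eta\ge0$.*

*Proof.* Smoothing adds at least as much weight to the wrong predictors as to the correct ones, so the inequality persists. Hence $h^\eta_{z,r}(x)\ge A/(1+A)\ge A/2$. ∎

### 3.1 Flattened distributions

We begin with a version of the fixed-point argument of Mansour et al. (2008) and Hoffman et al. (2017). It uses Brouwer's theorem: a continuous map from a non-empty compact convex subset of $\mathbb R^p$ to itself has a fixed point.

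**Lemma 3.** *Let $B>0$. Suppose that $\mathcal L(\mathcal D_z,h_{z,r})\le B$ for all positive $z$ with $\sum_kz_k=1$. Then $\inf_z\max_k\mathcal L(\mathcal D_k,h_{z,r})\le B$.*

*Proof.* Fix $\delta\in(0,1)$. On the set $\{z:z_k\ge\delta/p\text{ for all }k,\ \sum_kz_k\le1\}$, define
$$[\Phi(z)]_k=\frac\delta p+\frac{1-\delta}{B}\,z_k\,\mathcal L(\mathcal D_k,h_{z,r}).$$
This map is continuous. Since $h_{z,r}$ is invariant under scaling of $z$, the hypothesis shows that $\Phi$ maps the set to itself. At a fixed point, $\mathcal L(\mathcal D_k,h_{z,r})\le B/(1-\delta)$ for all $k$. Let $\delta\to0$. ∎

**Theorem 4.** *Consider an $\epsilon$-accurate problem with overlap at most $d$. If $r\ge1/2$, then*
$$\inf_z\max_k\mathcal L(\mathcal D_k,h_{z,r})\le d^\theta\epsilon.$$
*If $r<1/2$ and the losses of the source predictors are bounded by 1, the same quantity is at most $\min\{1,d^{2-2r}\epsilon^{2r}\}$.*

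*Proof.* Let $\sum_kz_k=1$. Put $\pi_k(x)=q_k(x)/\mathcal D_z(x)$ and $V(x)=\sum_k\pi_k(x)e_k(x)^2$. By (1), $\sum_x\mathcal D_z(x)V(x)\le\epsilon$. Below, sums over $k$ are restricted to the at most $d$ sources with $q_k(x)>0$.

Suppose that $r\ge1/2$. Since $\pi_k=a_k^{1/r}/\sum_ja_j^{1/r}$, the Cauchy–Schwarz inequality gives
$$E_z^2\le V\sum_k\frac{a_k^2}{\pi_k}=V\Big(\sum_ka_k^{1+\theta}\Big)\Big(\sum_ka_k^{1-\theta}\Big)\le d^\theta V.$$
The last step uses $\sum_ka_k=1$ and $0\le\theta\le1$. Thus $\mathcal L(\mathcal D_z,h_{z,r})\le d^\theta\epsilon$.

Suppose that $r<1/2$ and $e_k\le1$. Then $a_k\le\pi_k^r$ and $e_k\le e_k^{2r}$, so
$$E_z\le\sum_k(\pi_ke_k^2)^r\le d^{1-r}V^r.$$
Jensen's inequality gives $\mathcal L(\mathcal D_z,h_{z,r})\le d^{2-2r}\epsilon^{2r}$, and the bound 1 follows from $E_z\le1$. Lemma 3 completes the proof in both cases. ∎

For $r<1$, a symmetric example matches these bounds.

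**Theorem 5.** *Let $r<1$, $d\ge2$ and $0<\epsilon\le1/2$, and put $A=(d-1)^{1-r}\big(\frac{\epsilon}{1-\epsilon}\big)^r$. There is an $\epsilon$-accurate binary problem with $d$ sources such that, for all $z$ and $\eta$,*
$$\max_k\mathcal L(\mathcal D_k,h^\eta_{z,r})\ge\frac{1-\epsilon}{4}\min\{1,A^2\}.$$

*Proof.* Let $\mathcal X=\{x_1,\dots,x_d\}$. Source $k$ gives mass $1-\epsilon$ to $x_k$ and mass $\epsilon/(d-1)$ to each other point. Its predictor is correct only at $x_k$. Choose $k$ with $z_k$ smallest. Then $\sum_{j\ne k}q_j(x_k)^r\ge A\,q_k(x_k)^r$, and Lemma 2 applies at $x_k$ with $\min\{1,A\}$. ∎

For $1/2\le r<1$, choose $\epsilon$ so that $\epsilon/(1-\epsilon)=(d-1)^{-\theta}$. Then $A=1$, and the loss is at least $\epsilon(d-1)^\theta/4\ge\epsilon d^\theta/8$. This proves part 2 of Theorem 1, the lower bound for $r=1$ being trivial.

For $r<1/2$, the loss is at least $\frac1{32}\min\{1,d^{2-2r}\epsilon^{2r}\}$. Letting $\epsilon\to0$ proves part 3. This also shows that the second bound of Theorem 4 is tight up to a factor of 32.

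### 3.2 Sharpened distributions

For $r>1$, define the integer $b=\lceil2^{1/(r-1)}\rceil\ge2$. Since $1/\theta=1+1/(r-1)$, it satisfies
$$b^{r-1}\ge2,\qquad b^\theta\le2. \tag{2}$$
The next theorem is our main construction. Its parameters allow us to control either the overlap or the number of sources.

**Theorem 6.** *Let $r>1$, and let $n,\ell,m$ be positive integers with $m\le n\ell$. Put $\Gamma=b^{n\ell-m}$ and $I=1+\lceil\log_2\Gamma\rceil$, and suppose that*
$$2^\ell\ge80\,n\,m(m+1)\,I. \tag{3}$$
*For $\epsilon=1/(3n\Gamma)$, there is an $\epsilon$-accurate binary problem with at most $2b^{n\ell}$ sources and overlap at most $1+b^{\max\{n,m\}}$ such that, for all $z$ and $\eta$,*
$$\max_k\mathcal L(\mathcal D_k,h^\eta_{z,r})\ge\frac{n\epsilon}{224}.$$

The proof is given in Appendix A. The sources form a tree of depth $\ell$ with $b^n$ children per internal node. On the inputs where a node is wrong, the densities of its children are independent heavy-tailed multiples of its own. These multiples have mean of order $n$, so each child gives these inputs mass of order $n\epsilon$.

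For $r=1$, the scores of the children would be added, and the combination would benefit from this large mean. For $r>1$ it sees only their $r$-norm, which is typically of the order of their total weight. The children therefore need more total weight than their parent. A second family of inputs penalizes the resulting exponential growth.

To obtain the lower bound in part 1 of Theorem 1, let $n=\lfloor\log_b(d-1)\rfloor$. By (2) and $d-1\ge d/2$, we have $n\ge\theta\log_2d-2$. If $n\ge1$, take $m=n$. Then $I$ grows linearly with $\ell$, so (3) holds for large $\ell$, and the overlap is at most $d$. Hence, for every value of $n$,
$$C_r(d)\ge\max\Big\{1,\frac n{224}\Big\}\ge\frac{n+3}{227}\ge\frac{1+\theta\log_2d}{227}.$$

### 3.3 Dependence on the number of sources

When the sources have full support, the overlap equals $p$. Restricting the number of sources instead of the overlap changes the answer very little.

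**Theorem 7.** *Let $p\ge2$. Parts 2 and 3 of Theorem 1 hold for $\overline C_r(p)$, with $p$ in place of $d$. For $r>1$ and $\kappa=\theta\log_2p$,*
$$c\,\frac{1+\kappa}{\log_2(2+\kappa)}\le\overline C_r(p)\le\min\{2^\kappa,\,88(1+\kappa)\},$$
*where $c>0$ is an absolute constant.*

*Proof.* The upper bounds follow from Theorems 1 and 4. The example of Theorem 5 has only $d$ sources, which gives the lower bounds for $r<1$.

Let $r>1$. Since $\overline C_r(p)\ge1$, we may assume that $\kappa$ exceeds a large absolute constant. Put
$$\ell=\lceil\log_2(80\kappa^3)\rceil,\qquad n=\lfloor(\kappa-1)/\ell\rfloor\ge1,\qquad m=n\ell.$$
Then $\Gamma=I=1$, and $n$, $m$ and $m+1$ are at most $\kappa$, so (3) holds. By (2), the number of sources is at most $2b^m\le2\cdot2^{(\kappa-1)/\theta}\le p$. Theorem 6 gives $\overline C_r(p)\ge n/224=\Omega(\kappa/\log\kappa)$. ∎

Theorem 7 gives the precision to which the temperature must be calibrated.

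**Corollary 8.** *For positive exponents $r_p$, we have $\limsup_{p\to\infty}\overline C_{r_p}(p)<\infty$ if and only if $|r_p-1|=O(1/\log p)$.*

*Proof.* By Theorem 7, the limit superior is finite exactly when $|1-1/r_p|\log p$ is bounded for large $p$. This is equivalent to the stated condition. ∎

For a fixed $r\ne1$, one might still hope for a weaker guarantee that is independent of $p$, such as $O(\sqrt\epsilon)$ for bounded losses. There is none.

**Corollary 9.** *For every $r\ne1$ and $\epsilon>0$, there is an $\epsilon$-accurate binary problem on which every tempered combination has loss at least $1/672$ on some source.*

*Proof.* For $r>1$, apply Theorem 6 with $n\ge1/(3\epsilon)$, $m=n\ell$, and $\ell$ large enough for (3). For $r<1$, apply Theorem 5 with the accuracy for which $A=1$. This accuracy tends to zero as $d\to\infty$, while the loss remains at least $1/8$. ∎

On these same problems, the exponent $r=1$ achieves loss at most $\epsilon+\delta$ on all mixtures, for any $\delta>0$.

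## 4 Algorithm

In this section, $r>1$ and the problem is $\epsilon$-accurate with overlap at most $d$, where $d\ge2$. We give an algorithm that finds weights matching the lower bound of Theorem 1. Its inputs are $\epsilon$, the marginals $\mathcal D_k(x)$ and the conditional errors $e_k(x)$. We first define an objective function. We then show that a large loss on any source allows a large decrease of this objective by raising the weight of that source.

### 4.1 Optimization problem

For each input $x$, define
$$N_z(x)=\Big(\sum_jq_j(x)^r\Big)^{1/r},\qquad S_z(x)=\sum_j\min\Big\{q_j(x),\frac{N_z(x)}d\Big\},\qquad K_z(x)=5N_z(x)-S_z(x).$$
The overlap assumption gives $0\le S_z\le N_z$, so $4N_z\le K_z\le5N_z$. Each term of $S_z$ is nondecreasing in every coordinate of $z$. Our objective is
$$\Psi(z)=\sum_xK_z(x)E_z(x)^2,\qquad z\in[1,\infty)^p.$$
For $r=1$, the term $N_zE_z^2$ is a quadratic-over-linear function of the kind used in the DC decomposition of Hoffman et al. (2017). For $r>1$, that term barely responds to sources whose scores are much smaller than $N_z$. The correction $S_z$ responds to them linearly.

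By convexity and the inequality $N_za_j=q_j(q_j/N_z)^{r-1}\le q_j$, we have $N_zE_z^2\le\sum_jq_je_j^2$. Thus, by (1),
$$0\le\Psi(z)\le5\epsilon\sum_jz_j. \tag{4}$$

For $t>0$, let $z^{k,t}$ be obtained from $z$ by replacing $z_k$ with $(z_k^r+t^r)^{1/r}$.

**Proposition 10.** *Let $z'=z^{k,t}$. For each $x$, put*
$$v=t\mathcal D_k(x),\qquad\alpha=\frac{v^r}{N_z(x)^r+v^r},\qquad G_{k,t}(x)=\alpha N_z(x)+(1-\alpha)^{3/2}\big(S_{z'}(x)-S_z(x)\big).$$
*Both terms of $G_{k,t}(x)$ are nonnegative, and*
$$\Psi(z')\le\Psi(z)-\sum_xG_{k,t}(x)E_z(x)^2+10t\epsilon.$$

*Proof.* Nonnegativity follows from the monotonicity of $S_z$. Fix $x$, omit it from the notation, and use primes for quantities at $z'$. We have
$$E'=(1-\alpha)E+\alpha e_k,\qquad N'=(1-\alpha)^{-1/r}N\le\frac N{1-\alpha}.$$
For $\alpha>0$, let $\beta=1-\sqrt{1-\alpha}\ge\alpha/2$. By the Cauchy–Schwarz inequality,
$$E'^2\le\frac{(1-\alpha)^2}{1-\beta}E^2+\frac{\alpha^2}\beta e_k^2\le(1-\alpha)^{3/2}E^2+2\alpha e_k^2. \tag{5}$$
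The final bound also holds for $\alpha=0$. Next, since $S\le N$,
$$(1-\alpha)K'\le5N-(1-\alpha)S'\le K+\alpha N-(1-\alpha)(S'-S).$$
Since $K\ge4N$, we also have
$$\sqrt{1-\alpha}\,(K+\alpha N)\le(1-\alpha/2)K+\alpha N\le K-\alpha N.$$
The last two displays give $(1-\alpha)^{3/2}K'\le K-G_{k,t}$. Finally,
$$2\alpha K'\le10\alpha N'=10v(v/N')^{r-1}\le10v.$$
Multiplying (5) by $K'$ therefore yields
$$K'E'^2\le KE^2-G_{k,t}E^2+10t\mathcal D_ke_k^2.$$
Summing over $x$ and using (1) completes the proof. ∎

### 4.2 Coordinate updates

Let $J=\lceil\theta\log_2(2d)\rceil$. For source $k$, we consider the $J$ step sizes
$$t_i=2^{1+i/\theta}z_k,\qquad i=0,\dots,J-1.$$
The next proposition shows that one of them is effective at each input.

**Proposition 11.** *For every $z$, $k$ and $x$ with $\mathcal D_k(x)>0$, there is an index $i\in\{0,\dots,J-1\}$ such that $G_{k,t_i}(x)\ge t_i\mathcal D_k(x)/4$.*

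*Proof.* Note that $N/q_k\ge1$. Suppose first that $N/q_k\le2d$. Choose $i<J$ with $2^{i/\theta}\le N/q_k\le2^{(i+1)/\theta}$. For $v=t_i\mathcal D_k(x)$, the ratio $s=v/N$ lies in $[2^{-1/(r-1)},2]$, and
$$\alpha N=v\,\frac{s^{r-1}}{1+s^r}.$$
If $s\le1$, the numerator of the fraction is at least $1/2$ and its denominator is at most 2. If $1\le s\le2$, the fraction equals $s^{-1}\cdot s^r/(1+s^r)\ge1/4$. In both cases, $\alpha N\ge v/4$.

Suppose now that $N/q_k>2d$. Take $i=0$, so that $v=2q_k<N/d\le N/2$. Then $\alpha\le1/3$ and $(1-\alpha)^{3/2}\ge1/2$. The $k$th term of $S$ equals $q_k$. The $k$th term of $S'$ is at least $v$, because $q_k'\ge v$ and $N'/d\ge v$. No other term decreases, so $S'-S\ge v/2$ and $G_{k,t_0}\ge v/4$. ∎

The algorithm starts from $z=(1,\dots,1)$. As long as some pair $(k,i)$ satisfies
$$\Psi(z^{k,t_i})<\Psi(z)-2\epsilon,$$
it replaces $z$ by $z^{k,t_i}$. When no such pair remains, it returns $z$.

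**Theorem 12.** *The algorithm stops after at most $5p/2$ updates. For every mixture $\mathcal D_\lambda$, its output satisfies*
$$\mathcal L(\mathcal D_\lambda,h_{z,r})\le44\,\lceil\theta\log_2(2d)\rceil\,\epsilon.$$

*Proof.* By (4), the objective is initially at most $5p\epsilon$ and is never negative. This bounds the number of updates.

At termination, fix $k$. By Proposition 11, the support of $\mathcal D_k$ can be partitioned into sets $X_0,\dots,X_{J-1}$ with $G_{k,t_i}\ge t_i\mathcal D_k/4$ on $X_i$. Weights only increase, so $t_i\ge2$. Proposition 10 and the stopping condition give
$$\frac{t_i}4\sum_{x\in X_i}\mathcal D_k(x)E_z(x)^2\le\sum_xG_{k,t_i}(x)E_z(x)^2\le10t_i\epsilon+2\epsilon\le11t_i\epsilon.$$
Each $X_i$ thus contributes at most $44\epsilon$ to the second bound in (1). Sum over $i$, and average over $k$ with weights $\lambda_k$. ∎

Since $J\le2+\theta\log_2d$, this completes the proof of Theorem 1. Each round examines $pJ$ candidates, so the algorithm evaluates $\Psi$ at most $O(p^2J)$ times. Neither this count nor the guarantee depends on density ratios or on a pointwise bound on the loss.

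## 5 Conclusion

We determined, up to absolute constants, the worst-case loss of optimally weighted tempered combinations for every exponent and every overlap. The exponent $r=1$ is the only one for which accurate source predictors guarantee an accurate combination regardless of the number of sources. A constant factor survives exactly in a window of width $O(1/\log p)$ around it. One gap remains: for $r>1$, when the number of sources is restricted instead of the overlap, our bounds differ by a factor of order $\log(2+\theta\log p)$.

## A Proofs

This appendix proves Theorem 6. We first establish two estimates for random vectors, then define the problem and bound its loss.

### A.1 Norms of heavy-tailed vectors

For $n\ge1$, let $P_n$ be the distribution on $\{1,b,\dots,b^n\}$ defined by $\Pr[\xi\ge b^i]=b^{-i}$ for $0\le i\le n$. This is a truncated St. Petersburg distribution. Its mean is
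$$\mu_n=1+n(1-1/b)\in[n/2,\,n+1].$$
Part (a) below is a weak-type estimate of a kind familiar from the theory of stable processes (see Marcus and Pisier, 1984). We give a full proof because the constants must not depend on $r$.

**Lemma 13.** *Let $w_1,\dots,w_L>0$ have sum $\sigma$, and let $\xi_1,\dots,\xi_L$ be independent with distribution $P_n$. Put $R=\big(\sum_j(w_j\xi_j)^r\big)^{1/r}$.*

*(a) We have $\Pr[R\le6\sigma]\ge1/2$.*

*(b) If $L=b^n$, then $\Pr[R\ge\sigma/(40n)]\ge1/10$.*

*Proof.* (a) Put $\tau=6\sigma$. Since $\Pr[\xi_j>u]\le1/u$ for all $u>0$, the probability that some $w_j\xi_j$ exceeds $\tau$ is at most $\sigma/\tau=1/6$. Since $b^{r-1}\ge2$, summing a geometric series gives
$$\mathbb E\sum_j(w_j\xi_j)^r\,\mathbf 1\{w_j\xi_j\le\tau\}\le\sum_jw_j\sum_{i\ge0:\,w_jb^i\le\tau}(w_jb^i)^{r-1}\le2\sigma\tau^{r-1}.$$
By Markov's inequality, the truncated sum exceeds $\tau^r$ with probability at most $1/3$. A union bound proves (a).

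(b) Order the weights so that $w_1\ge\dots\ge w_L$. Partition the indices into the $n$ blocks
$$B_0=\{1,\dots,b\},\qquad B_i=\{b^i+1,\dots,b^{i+1}\}\quad(1\le i<n).$$
Some block $B_i$ has total weight at least $\sigma/n$. By Hölder's inequality, a vector $u$ with at most $s$ nonzero entries satisfies $\|u\|_r\ge s^{-\theta}\|u\|_1$. If $i=0$, this fact, $\xi_j\ge1$ and (2) give $R\ge\sigma/(2n)$ with probability 1.

Suppose that $i\ge1$. For $j\le b^{i+1}$, let $y_j=\min\{w_j,w_{b^i}\}$, and let $Y=\sum_jy_j$. Then $Y\ge\sigma/n$. The first $b^i$ of the $y_j$ are equal and are the largest, so $y_j\le Y/b^i$. Define
$$F=b^i\sum_{j\le b^{i+1}}y_j\,\mathbf 1\{\xi_j\ge b^i\},\qquad T=\sum_{j\le b^{i+1}}\mathbf 1\{\xi_j\ge b^i\}.$$
We have $\mathbb EF=Y$ and $\operatorname{Var}F\le b^i\sum_jy_j^2\le Y^2$. Cantelli's inequality gives $\Pr[F\ge Y/2]\ge1/5$. Since $\mathbb ET=b$, we have $\Pr[T>10b]\le1/10$. Thus, with probability at least $1/10$, both $F\ge Y/2$ and $T\le10b$ hold. Each term of $F$ is at most $w_j\xi_j$, so on this event
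$$R\ge\frac F{(10b)^\theta}\ge\frac{Y/2}{20}\ge\frac\sigma{40n}.\qquad∎$$

### A.2 Construction

The sources are the nodes of a complete tree of depth $\ell$ in which every internal node has $b^n$ children. There are at most $2b^{n\ell}$ nodes. We denote the root by 0 and partition the leaves into $\Gamma$ groups of size $b^m$. For a vector $\xi$, we write $P_n(\xi)$ for its probability under the product distribution. The label is always 0. There are three kinds of inputs, and all probabilities not specified are zero.

*Branch inputs.* For each internal node $j$ and each vector $\xi$ with entries in $\{1,b,\dots,b^n\}$, indexed by the children of $j$, there is an input $x=(j,\xi)$ with
$$\mathcal D_j(x)=\epsilon P_n(\xi),\qquad\mathcal D_k(x)=\epsilon P_n(\xi)\,\frac{\xi_k}{14}\quad\text{for each child $k$ of $j$}.$$
The predictors of the children of $j$ are correct at $x$. All others are wrong.

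*Return inputs.* For each group $g$, each $i\in\{0,\dots,I-1\}$ and each vector $\xi$ with entries in $\{1,b,\dots,b^m\}$, indexed by $g$, there is an input $x=(g,i,\xi)$ with
$$\mathcal D_0(x)=\epsilon P_m(\xi)\,n2^{-i},\qquad\mathcal D_k(x)=\epsilon P_m(\xi)\,\frac{\xi_k}{I\mu_m}\quad\text{for each }k\in g.$$
The predictor of the root is correct at $x$. All others are wrong.

*Private inputs.* So far, the root has received mass at most $\epsilon(1+2n\Gamma)$, and every other source has received mass $\epsilon(1+\mu_n/14)$. Both quantities are at most $3n\Gamma\epsilon=1$. Each source places its remaining mass on an input of its own, where all predictors are correct.

Within its support, an internal node $j$ is wrong exactly on the inputs $(j,\xi)$. A leaf is wrong, within its support, exactly on the return inputs of its group. In both cases these inputs have mass $\epsilon$, so the problem is $\epsilon$-accurate. Its overlap is at most $1+b^{\max\{n,m\}}$.

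Condition (3) implies $\ell\ge2$, so there are at least $2b^n$ sources. At least half of the predictors are therefore wrong at every branch input and every return input, as Lemma 2 requires.

### A.3 Proof of Theorem 6

Fix $z\in(0,\infty)^p$ and $\eta\ge0$. We distinguish two cases.

*Case 1: the children of some internal node $j$ have total weight $\sigma<2z_j$.* Let $k$ be a child of smallest weight. Since $z_k\le\sigma/b^n$ and $\xi_k\le b^n$, we always have $z_k\xi_k\le\sigma$. Consider the event that the vector $(z_{k'}\xi_{k'})$, taken over the other children $k'$, has $r$-norm at most $6\sigma$. This event is independent of $\xi_k$, and it has probability at least $1/2$ by Lemma 13(a).

On this event, the vector taken over all children has $r$-norm at most $7\sigma<14z_j$. At $x=(j,\xi)$, this means that
$$\sum_{k'\text{ child of }j}q_{k'}(x)^r\le q_j(x)^r.$$
By Lemma 2, the loss at $x$ is at least $1/4$. Using independence, we obtain
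$$\mathcal L(\mathcal D_k,h^\eta_{z,r})\ge\frac{\epsilon\mu_n}{14}\cdot\frac12\cdot\frac14\ge\frac{n\epsilon}{224}.$$

*Case 2: the children of every internal node $j$ have total weight at least $2z_j$.* The leaves then have total weight at least $2^\ell z_0$. For each group $g$, define
$$u_g=\frac{\sum_{k\in g}z_k}{40\,m\,\mu_m\,I\,n\,z_0}.$$
By (3) and $\mu_m\le m+1$, we have $\sum_gu_g\ge2$.

Consider a pair $(g,i)$ with $2^{-i}\le u_g$. By Lemma 13(b), with probability at least $1/10$ over $\xi$,
$$\frac{\|(z_k\xi_k)_{k\in g}\|_r}{I\mu_m}\ge nz_0u_g\ge nz_02^{-i}.$$
For such $\xi$, the input $x=(g,i,\xi)$ satisfies $\sum_{k\in g}q_k(x)^r\ge q_0(x)^r$, and Lemma 2 gives loss at least $1/4$ there. The pair $(g,i)$ therefore contributes at least $n\epsilon2^{-i}/40$ to the loss on the root.

If some $u_g\ge1$, the pair $(g,0)$ alone contributes at least $n\epsilon/40$. Otherwise, the groups with $u_g<1/\Gamma$ account for less than 1 in $\sum_gu_g$, so the remaining groups account for at least 1. For each remaining group, the index $i=\lceil\log_2(1/u_g)\rceil$ is at most $I-1$ and satisfies $u_g/2\le2^{-i}\le u_g$. Distinct groups have disjoint sets of return inputs, so their contributions add:
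$$\mathcal L(\mathcal D_0,h^\eta_{z,r})\ge\frac{n\epsilon}{80}\sum_{g:\,u_g\ge1/\Gamma}u_g\ge\frac{n\epsilon}{80}.$$

In both cases, some source has loss at least $n\epsilon/224$. ∎
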